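# Active Learning on Graphs with a Single Greedy Run

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of choosing $k$ vertices of a weighted graph to label so that no large unlabeled set is cheap to cut off. Cohen-Addad, Lattanzi and Meierhans showed that one can efficiently find $O(k\log n)$ labels that are as good as the best $k$. The known proofs guess the optimal value and solve a submodular covering problem for each guess. We give a simpler proof, with the same guarantee and running time. We add a toll to every cut, run greedy once on the resulting objective, and let the toll decay to zero. The analysis is one invariant, maintained by one counting argument.

## 1. Introduction

When labels are expensive, a learner should decide with care which data points to ask about. In the model of (Guillory & Bilmes, 2009), the data points are the vertices of a similarity graph $G=(V,E,\boldsymbol w)$, and a set $L$ of labeled vertices has quality

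$$\Psi(L)\stackrel{\text{def}}{=}\min_{\emptyset\ne C\subseteq V\setminus L}\frac{\boldsymbol w(C,V\setminus C)}{|C|}.$$

Their bound on the prediction error is inversely proportional to $\Psi(L)$, so the task is to maximize $\Psi(L)$ under a budget $|L|\le k$. In this article, we give a short proof of the main theorem of (Cohen-Addad et al., 2025).

**Theorem 1.1.** *There is a deterministic algorithm that takes a graph $G=(V,E,\boldsymbol w)$ with polynomially bounded integral weights and a budget $k$, and outputs a set $L'$ with*

- $|L'|\le O(\log|V|)\cdot k$ *and*
- $\Psi(L')\ge\max_{L\subseteq V:|L|\le k}\Psi(L)$.

*Its running time is $k\cdot|V|\cdot(|V|+|E|)^{1+o(1)}$.*

The only external result we use is a fast maximum flow algorithm, which the original proof also needs for its running time. We also recover the extensions of the theorem to large weights and to vertex importances.

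**Technical overview.** Running greedy on $\Psi$ fails because many sparse cuts may have to be repaired before the minimum moves at all. We therefore add a *toll* $\delta$ to the numerator of every ratio. Up to rounding, the algorithm starts with a huge toll and repeats the following step.

> Label the vertex that maximizes the objective with toll $(1-1/k)\delta$, and make this the new toll.

Our invariant is that the objective with toll is at least the optimum without toll. This is trivial at the start. Lemma 4.2 shows that one label pays for each reduction of the toll. After $O(k\log |V|)$ steps the toll is gone, and the invariant is the desired guarantee.

**Related work.** The closest earlier proof is due to (Guillory & Bilmes, 2011), whose Theorem 4 and Lemma 3 already give the two guarantees of Theorem 1.1, without its running time. They guess a rational threshold $\tau$ and pass to the surrogate

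$$F_\tau(L)=\min_{C\subseteq V\setminus L}\big(\boldsymbol w(C,V\setminus C)-\tau|C|\big).$$

They show that $F_\tau$ is submodular by a convolution theorem (Narayanan, 1997), apply the submodular cover theorem (Wolsey, 1982), and search over $\tau$, selecting a new label set for every guess. The proof of (Cohen-Addad et al., 2025) has the same layers. It uses a maximum flow as the surrogate and bounds the progress of greedy through flow paths.

A lower bound of $\tau$ on the ratios with toll $\delta$ says exactly that $F_\tau(L)\ge-\delta$. The earlier proofs fix $\tau$ and greedily improve $\delta$, whereas we prescribe $\delta$ and greedily improve $\tau$. This exchange is our contribution. It helps because the right $\tau$ is unknown, while the right schedule for $\delta$ is known in advance. The decision problem, its failure case and the search over greedy runs all disappear. We prove the one remaining step directly, without flow decompositions or the theory of submodular functions. Binary search survives only in the routine that evaluates the objective on a given set.

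The other ingredients are classical. The level set inequality in Lemma 4.2 is the cut case of $k$-way submodularity (Lovász, 1983; Harvey et al., 2006). The rate $1-1/k$ is that of greedy set cover (Johnson, 1974). The evaluation routine is the usual reduction from ratios to minimum cuts (Goldberg, 1984; Cunningham, 1985), which both earlier papers use. Greedy objectives that change over time appear in a different setting in (Harshaw et al., 2019).

For other guarantees, see (Cesa-Bianchi et al., 2010) on trees and (John et al., 2026) for an $\tilde O(\log^{1.5}n)$-approximation that respects the budget.

**Roadmap.** Sections 2 and 3 fix the notation and the problem. Section 4 introduces tolls and proves the key lemma, and Section 5 derives Theorem 1.1. Section 6 treats vertex importances.

## 2. Preliminaries

**Graphs.** Throughout, $G=(V,E,\boldsymbol w)$ is a simple undirected graph with $n$ vertices, $m$ edges and weights in $\{0,1,\dots,U\}$, where $U\ge2$.

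**Cuts.** For $C\subseteq V$, we write $\boldsymbol w(C,V\setminus C)$ for the total weight of the edges that cross $C$, i.e. have exactly one endpoint in $C$. To work with integers only, we use the scaled cut value

$$c(C)\stackrel{\text{def}}{=}n^2\cdot\boldsymbol w(C,V\setminus C).$$

Note that $c(\{v\})\le n^3U$ for every vertex $v$.

**Flows.** The value of a maximum $s$-$t$ flow, and hence of a minimum $s$-$t$ cut, can be computed deterministically in time $(n+m)^{1+o(1)}\log U$ (van den Brand et al., 2023, Theorem 1.1).

## 3. The Graph Label Selection Problem

We use the terminology of (Cohen-Addad et al., 2025). A minimum over an empty family is $\infty$.

**Definition 3.1** (Graph Label Selection (GLS))**.** For a graph $G$ and a budget $k$, let $\mathrm{OPT}\stackrel{\text{def}}{=}\max_{|L|\le k}\Psi(L)$. A set $L$ solves GLS with *slack* $\sigma$ and *error* $\epsilon$ if $|L|\le\sigma k$ and $(1+\epsilon)\Psi(L)\ge\mathrm{OPT}$.

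The empty set is optimal for $k=0$ and $V$ is optimal for $k\ge n$, so we assume $1\le k<n$. Adding labels never decreases $\Psi$, so some optimal set has exactly $k$ vertices.

## 4. Graph Label Selection: Trading Tolls for Labels

In this section, we define the objective with toll and show that one more label compensates for a $1/k$ fraction of the toll.

**Definition 4.1** (Objective with Toll)**.** For $L\subseteq V$ and an integer $\delta\ge0$, let

$$\Phi_\delta(L)\stackrel{\text{def}}{=}\min_{\emptyset\ne C\subseteq V\setminus L}\left\lfloor\frac{c(C)+\delta}{|C|}\right\rfloor .$$

Thus $\Phi_0(L)=\lfloor n^2\Psi(L)\rfloor$, and for every integer $\tau$,

$$\Phi_\delta(L)\ge\tau\quad\Longleftrightarrow\quad \tau|C|-c(C)\le\delta\ \text{ for all }C\subseteq V\setminus L.\tag{1}$$

**Lemma 4.2.** *Let $K=\{v_1,\dots,v_k\}$ and $L$ be vertex sets, and let $\tau$ be an integer with $\Phi_0(K)\ge\tau$ and $\Phi_\delta(L)\ge\tau$. Let $\delta'=\lfloor(1-1/k)\delta\rfloor$. Then $\Phi_{\delta'}(L\cup\{v_i\})\ge\tau$ for some $i$.*

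*Proof.* Suppose not. By (1), for each $i$ there is a set $C_i$ disjoint from $L\cup\{v_i\}$ with $\tau|C_i|-c(C_i)>\delta'$. The left side is an integer, so it also exceeds $(1-1/k)\delta$.

For $j=1,\dots,k$, let $D_j$ consist of the vertices that lie in at least $j$ of the sets $C_i$. Then $\sum_j|D_j|=\sum_i|C_i|$. Moreover, $\sum_jc(D_j)\le\sum_ic(C_i)$. Indeed, if the endpoints of an edge lie in $a$ and $b$ of the sets $C_i$ respectively, then the edge crosses exactly $|a-b|$ of the $D_j$ and at least $|a-b|$ of the $C_i$. Therefore

$$(k-1)\delta<\sum_{i=1}^k\big(\tau|C_i|-c(C_i)\big)\le\sum_{j=1}^k\big(\tau|D_j|-c(D_j)\big).$$

Every $D_j$ is disjoint from $L$, so by (1) each of the first $k-1$ terms on the right is at most $\delta$. The set $D_k=\bigcap_iC_i$ is disjoint from $K$, so by (1) the last term is at most $0$. This is a contradiction. $\square$

## 5. Greedy with a Vanishing Toll Solves Label Selection

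**Greedy algorithm.** The toll $\delta'$ in Lemma 4.2 depends on neither $K$ nor $\tau$. We can therefore use the lemma without knowing either of them, by always taking the best vertex.

---

**Algorithm 1** TollGreedy$(G,k)$

$L\leftarrow\emptyset$; $\ \delta\leftarrow n^4U$
**while** $\delta>0$ **do**
  $\delta\leftarrow\lfloor(1-1/k)\delta\rfloor$
  $u\leftarrow\arg\max_{v\in V}\Phi_\delta(L\cup\{v\})$
  $L\leftarrow L\cup\{u\}$
**return** $L$

---

**Analysis.** We first prove the two guarantees, and then bound the running time.

**Lemma 5.1.** *Algorithm 1 stops after at most $1+k\ln(n^4U)$ iterations, and its output satisfies $\Psi(L)\ge\mathrm{OPT}$.*

*Proof.* After $r$ iterations the integer $\delta$ is at most $e^{-r/k}n^4U$. This gives the bound on the number of iterations.

Let $K$ be an optimal set of size $k$ and let $\tau=\Phi_0(K)$. Some vertex $v$ lies outside $K$, so $\tau\le c(\{v\})\le n^3U$. Hence the invariant

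$$\Phi_\delta(L)\ge\tau$$

holds initially, when $\delta=n^4U$. By Lemma 4.2 and the choice of $u$, every iteration preserves it.

At the end $\delta=0$, so $\lfloor n^2\Psi(L)\rfloor\ge\lfloor n^2\,\mathrm{OPT}\rfloor$. Distinct fractions with denominators at most $n$ differ by at least $1/n^2$, so $\Psi(L)\ge\mathrm{OPT}$. $\square$

**Lemma 5.2.** *For $L\ne\emptyset$ and $\delta\le n^4U$, the value $\Phi_\delta(L)$ can be computed in time $(n+m)^{1+o(1)}\log^2U$.*

*Proof.* If $L=V$, the value is $\infty$. Otherwise it is an integer in $[0,2n^4U]$, which binary search finds with $O(\log(nU))$ tests of the form $\Phi_\delta(L)\ge\tau$.

For one test, multiply all weights by $n^2$, join a new vertex $s$ to every vertex by an edge of weight $\tau$, and merge $L$ into one vertex $t$. The $s$-$t$ cuts are the sets $\{s\}\cup C$ with $C\subseteq V\setminus L$, and such a cut has value $c(C)+\tau(n-|C|)$. By (1), we have $\Phi_\delta(L)\ge\tau$ exactly when the minimum cut value is at least $\tau n-\delta$. The graph has at most $m+n$ edges, each of weight at most $n^{O(1)}U$, so the test takes time $(n+m)^{1+o(1)}\log U$. $\square$

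Together, the two lemmas give the main result.

**Theorem 5.3.** *Algorithm 1 solves GLS with slack $1+\ln(n^4U)$ and error $0$ in time $kn(n+m)^{1+o(1)}\log^3U$.*

*Proof.* Each iteration adds at most one vertex and evaluates $\Phi_\delta$ on $n$ nonempty sets. Apply Lemmas 5.1 and 5.2, absorbing powers of $\log n$ into $(n+m)^{o(1)}$. $\square$

*Proof of Theorem 1.1.* Take $U=n^{O(1)}$ in Theorem 5.3. $\square$

**Very large weights.** Theorem 5.3 is the first item of Theorem 5.5 in (Cohen-Addad et al., 2025). The second item removes the dependence on $U$ at the price of a small error. It is not needed for Theorem 1.1, but we include it for completeness, using their idea of capping and rounding the weights. Here arithmetic on the input weights has unit cost.

**Corollary 5.4.** *For $0<\epsilon\le1$, GLS can be solved with slack $O(\log(n/\epsilon))$ and error $\epsilon$ in time $kn(n+m)^{1+o(1)}\log^3(2/\epsilon)$.*

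*Proof.* Delete the edges of weight $0$. If more than $k$ components remain, then $\mathrm{OPT}=0$ and we return $\emptyset$. Otherwise, insert the edges into the empty graph on $V$ in order of decreasing weight until it has $k$ components. Let $\lambda$ be the last weight inserted.

Labeling one vertex per component shows that $\mathrm{OPT}\ge\lambda/n$. Before the last insertion there were $k+1$ components, each crossed only by edges of weight at most $\lambda$. Any $k$ labels miss one of them, so $\mathrm{OPT}\le m\lambda$.

Let $\eta=\epsilon\lambda/(2nm)$, and run Algorithm 1 with the weights

$$\boldsymbol w'(e)=\big\lfloor\min\{\boldsymbol w(e),nm\lambda\}/\eta\big\rfloor\le2n^2m^2/\epsilon .$$

Theorem 5.3 gives the slack and the running time. To bound the error, let $K$ be optimal for $\boldsymbol w$ and let $\emptyset\ne C\subseteq V\setminus K$. After capping the weights at $nm\lambda$, the ratio of $C$ is still at least $\mathrm{OPT}$, since one capped crossing edge already contributes at least $m\lambda$ to it. Rounding down to multiples of $\eta$ lowers the ratio by at most $m\eta\le(\epsilon/2)\mathrm{OPT}$. Writing $\Psi'$ for the objective under $\boldsymbol w'$, the output $L$ satisfies

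$$\Psi(L)\ge\eta\Psi'(L)\ge\eta\Psi'(K)\ge(1-\epsilon/2)\,\mathrm{OPT}\ge\mathrm{OPT}/(1+\epsilon).\qquad\square$$

## 6. Generalizing to Vertex Importances

Cohen-Addad et al. (2025) also allow positive integral importances $f(v)$, replacing $|C|$ in the objective by $f(C)=\sum_{v\in C}f(v)$. Lemmas 4.2 and 5.1 use only that $|C|$ is a sum of positive integers over $C$ and is at most $n$.

They therefore remain valid with $f(C)$ in place of $|C|$ and $N=f(V)\ge n$ in place of $n$, including in the definition of $c$ and in the initial toll. In Lemma 5.2, we make the same substitutions and give the edge $(s,v)$ weight $\tau f(v)$. This yields slack $1+\ln(N^4U)$ and error $0$. For polynomially bounded $f$ and $\boldsymbol w$, the running time is that of Theorem 1.1.

## 7. Conclusion

Although $\Psi$ is not submodular, greedy can be run on it directly once every cut pays a decaying toll. The resulting algorithm never guesses the optimum and never discards a label. It still evaluates all $n$ candidates in every iteration, and it would be interesting to find a suitable vertex with only polylogarithmically many minimum cut computations.
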